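# The Exact Cost of Finite-Alphabet Belief Sharing on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation can infer the root of a noisy $d$-ary tree from its distant leaves whenever the edge correlation $\theta$ satisfies $d\theta^2>1$. If each agent may send only one of $L$ symbols, the threshold moves. Jain, Koehler, Liu and Mossel placed the shift between two unspecified powers of $L$. We determine both its exponent and its leading constant. For every fixed degree above an absolute constant, the threshold is $d\theta^2=1+(\pi\sqrt3/2+o(1))L^{-2}$, and we find the optimal accuracy throughout this critical window. For every degree, the constant is correct up to a factor $1-1/d$. A restriction on the degree is necessary, because agents on the binary tree can do strictly better by aligning their codebooks. The converse covers arbitrary randomized and agent-dependent rules. It rests on a contracting recursion for a risk that measures the disagreement between a local belief and a centralized reference.

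## I. INTRODUCTION

In the reconstruction problem, a binary state is broadcast from the root of a tree through noisy edges and must be inferred from the leaves. The problem underlies the theory of community detection and of phylogenetic inference [1], [2]. On the $d$-ary tree with edge correlation $\theta$, inference remains possible at arbitrary depth exactly when $d\theta^2>1$, the Kesten–Stigum threshold [3]–[5]. Belief propagation attains this threshold through local exchanges, but its messages are real numbers.

Evans, Kenyon, Peres and Schulman [5] conjectured that no finite message alphabet attains the threshold. Jain, Koehler, Liu and Mossel [6] proved this for rules that are constant on each level. Their Theorem 3 shows that an alphabet of size $L$ lowers the critical noise by an amount between $L^{-C_d}$ and $L^{-c_d}$, for some constants $c_d,C_d>0$. To our knowledge this is the best available estimate, and it leaves the actual tradeoff between memory and accuracy open.

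Quantization theory suggests an answer. Beliefs near the threshold are approximately Gaussian, and the best $L$-point quantizer of a Gaussian loses a fraction $(Q+o(1))/L^2$ of its variance [7], [8], where
$$Q\triangleq \frac{\pi\sqrt3}{2}=2.7206\ldots$$
However, an agent quantizes a sum of $d$ beliefs that have already been quantized. This sum is discrete at the scale of the quantization cells, where a central limit theorem gives no information. If the incoming beliefs lie on a common lattice, much of their sum can be forwarded without loss.

To control this effect, we use a recursion similar in form to that of Kayaalp, Ghadieh and Sayed [9]. In their study of decentralized POMDPs, they measure the disagreement between local and centralized beliefs by a risk function. Each round contracts the inherited risk and adds a local error, so the disagreement is bounded by a geometric series. Their contraction comes from the mixing of the state, which is unavailable here because $d\theta^2>1$. We construct a different risk, which contracts when beliefs are pooled, and use the resulting series to bound the local errors from below.

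**Contributions.**

- We show that a quantized form of belief propagation reconstructs at $d\theta^2=1+\kappa/L^2$ for every $\kappa>Q$ and all large $L$ (Theorem 1).
- We prove a matching converse for each fixed $d\ge d_0$, where $d_0$ is an absolute constant. For every $d\geq2$, we prove a converse with constant $(1-1/d)Q$ (Theorem 2). This gives the exponent for all degrees, and the exact threshold constant and accuracy for $d\ge d_0$ (Corollary 1).
- We show that the constant is at most $2.55<Q$ on the binary tree (Theorem 3). The prediction from quantization theory is therefore false in general.

**Paper Organization.** Sec. II discusses related work, and Sec. III states the model. Sec. IV describes the belief sharing strategies. Sec. V contains the main results, and Sec. VI treats the binary tree. The proofs are in the Appendix.

## II. OTHER RELATED WORK

The closest work is [6], which followed Mossel's treatment of symmetric one-bit rules [10]. From [6] we take the use of posterior means, the monotonicity of the optimal accuracy in the depth, and the route to Gaussianity through fourth moments. Lemmas 1 and 2 are versions of those tools for agent-dependent rules. The new ingredients are the risk function and its contraction, especially Lemma 4.

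The accuracy of unquantized belief propagation near the threshold is studied in [11], [12]. Finite alphabets on trees are also considered in [13], where the state is common to all agents and the question is how fast the error probability decays. An early use of contraction to bound the accumulated error of approximate beliefs is due to Boyen and Koller [14].

Several of our tools are classical. The constant $Q$ and the optimal cell sizes come from high-resolution quantization [7], [8], and we use dithering as in [15]. Our risk is a bounded, one-sided relative of Zolotarev's second-order metric [16]. The estimate for large Fourier coefficients follows the restriction argument of Bourgain [17].

**Notation.** The variable $G$ is standard normal with density $\phi$, and $W_1$ is the Wasserstein distance of order one. We write $(x)_+=\max\{x,0\}$ and $\mathrm i=\sqrt{-1}$. Limits and $o(1)$ terms refer to $L\to\infty$ with $d$ fixed. Constants $C$ may change from line to line. They may depend on $d$, except in Appendices D and E, where they are absolute.

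## III. PRELIMINARIES

### A. Broadcast Model

Consider a $d$-ary tree of depth $n$, with $d\ge2$ and an agent at each vertex. The state of the root is uniform on $\{\pm1\}$. Independently across edges, a child copies its parent's state with probability $(1+\theta)/2$ and flips it otherwise, where $0<\theta<1$. We write $s_u$ for the state at $u$ and set
$$\delta\triangleq d\theta^2-1.$$

### B. Finite-Alphabet Strategies

Each agent $u$ produces a message $m_u\in\{1,\dots,L\}$. A leaf computes it from its own state, and any other agent computes it from its children's messages. The rules may use independent private randomness and may depend on $u,n,\theta$ and $L$.

The *belief* carried by $m_u$ and its *accuracy* are
$$X_u\triangleq\mathbb E[s_u\mid m_u],\qquad x_u\triangleq\mathbb E X_u^2 .$$
Thus $1-x_u$ is the minimum mean-square error. The best guess of $s_u$ is correct with probability $(1+\mathbb E|X_u|)/2$, and $x_u\le\mathbb E|X_u|\le\sqrt{x_u}$.

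Let $I_n$ be the supremum of the root's accuracy over all strategies of depth $n$. A randomized leaf can simulate a subtree of depth one, so $I_{n+1}\le I_n$. Define
$$I(L,\theta)\triangleq\lim_{n\to\infty}I_n,\qquad \theta_L\triangleq\inf\{\theta:I(L,\theta)>0\}.$$
Reconstruction with $L$ symbols is possible exactly when $I(L,\theta)>0$.

## IV. BELIEF SHARING OVER THE TREE

### A. Pooling and Compression

An internal agent $u$, with children $c=1,\dots,d$, can form the *intermediate belief*
$$\widetilde X_u\triangleq\mathbb E[s_u\mid m_1,\dots,m_d]=\frac{\prod_c(1+\theta X_c)-\prod_c(1-\theta X_c)}{\prod_c(1+\theta X_c)+\prod_c(1-\theta X_c)}.\tag{1}$$
If all agents forwarded this quantity exactly, the root would obtain the centralized posterior. Under any strategy, $X_u=\mathbb E[\widetilde X_u\mid m_u]$. Writing $\widetilde x_u=\mathbb E\widetilde X_u^2$, the *compression loss* is therefore
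$$D_u\triangleq\widetilde x_u-x_u=\mathbb E(\widetilde X_u-X_u)^2 .$$

**Lemma 1 (One pooling step).** For any finite message alphabets,
$$\widetilde x_u\le\theta^2\sum_cx_c-(1-\theta)\theta^4x_1x_2.\tag{2}$$
Suppose further that $0\le\delta\le1/5$. There is a constant $C'$ such that
$$\mathbb EX_u^4\le\mathbb E\widetilde X_u^4\le\tfrac34\max_c\mathbb EX_c^4+C'\max_cx_c^2.\tag{3}$$
Put $C_0=16C'+1$. For $0<M\le1$, call an agent $v$ *$M$-regular* if $x_v\le2M$ and $\mathbb EX_v^4\le C_0M^2$. If the children of $u$ are $M$-regular, then $\mathbb E\widetilde X_u^4\le C_0M^2$ and
$$\widetilde x_u=\theta^2\sum_cx_c-2\theta^4\sum_{c<c'}x_cx_{c'}+O(M^3),\tag{4}$$
$$W_1\Big(\widetilde X_u,\ \theta\sum_cX_c'\Big)\le CM^{3/2},\tag{5}$$
where the $X_c'$ are independent and $X_c'$ has the law of $X_c$.

*Proof.* See Appendix A. ∎

**Lemma 2 (Gaussian approximation).** Let $k\geq1$, $0\le\delta\le1/5$ and $(1+\delta)^k\le2$. Suppose that $u$ has height at least $k$ and that its first $k$ generations of descendants are $M$-regular. Let
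$$\Delta_u\triangleq\delta+M+\sum_{j=1}^k d^{-j}\sum_{v\text{ in generation }j}|x_v/M-1|.$$
Then
$$W_1(\widetilde X_u/\sqrt M,\ G)\le C\big(d^{k/2}\sqrt{\Delta_u}+d^{-k/2}\big).$$

*Proof.* See Appendix B. ∎

### B. Quantized Strategy

The optimal cell size for a Gaussian, in units of $1/L$, is
$$h_*(z)\triangleq\sqrt{6\pi}\,e^{z^2/6},\qquad\text{with}\qquad \int\frac{dz}{h_*(z)}=1,\quad \phi h_*^3=12Q,\quad \mathbb Eh_*(G)^2=12Q.\tag{6}$$

A *profile* is a positive step function $h$ on an interval $[-W,W]$ with $\int_{-W}^W dz/h(z)<1-2/\sqrt W$. It defines a random quantizer $q$ as follows. Each step receives an independent offset $U$, uniform on $[0,1]$. An input $z$ in that step is rounded to the nearest point of $(h(z)/L)(\mathbb Z+U)$. An input with $|z|>W$ is rounded to the nearest of the points $\pm WN/j$, where $1\le j\le N=\lceil L/\sqrt W\rceil$. For large $L$, each realization of $q$ has at most $L$ outputs.

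For $|z|\le W$, the error is uniform on $[-h(z)/2L,\,h(z)/2L]$. For $|z|>W$, its magnitude is at most $z^2/(WN)\le z^2/(L\sqrt W)$. Hence any variable $Z$ independent of the offsets satisfies
$$L^2\,\mathbb E(Z-q(Z))^2\le\tfrac1{12}\mathbb E\big[h(Z)^2;|Z|\le W\big]+\frac{\mathbb EZ^4}{W}.\tag{7}$$
No density is required for $Z$.

**Algorithm 1: Quantized belief sharing**

1. Choose a target accuracy $M$, an integer $k$ and a profile $h$.
2. Each leaf sends its state, flipped with probability $(1-\sqrt M)/2$.
3. At each subsequent height:
   - **Pool:** compute $\widetilde X_u$ from (1).
   - **Compress:** at heights up to $k$, keep the tuple of incoming messages. At greater heights, keep the index of $q(\widetilde X_u/\sqrt M)$. The offsets are fixed in advance for the level, so that the mean-square error is at most its average over offsets.
   - **Normalize:** replace the result by a fixed symbol with a probability chosen to make $x_u=M$, and send it.

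## V. MAIN RESULTS

Throughout this section, $\theta$ depends on $L$ so that
$$L^2(d\theta^2-1)\to\kappa\in[0,\infty).\tag{8}$$

### A. Achievable Accuracy

**Theorem 1 (Performance of quantized belief sharing).** For every $d\ge2$,
$$\liminf_{L\to\infty}L^2I(L,\theta)\ge\frac d{d-1}(\kappa-Q)_+ .$$
The bound is achieved by Algorithm 1, which uses one rule per level.

*Proof.* See Appendix C. ∎

At accuracy $M$, each level gains a fraction $\delta$ of its accuracy by branching. It loses a fraction $(1-1/d)M$ to redundancy among the children and a fraction $Q/L^2$ to compression. The converse must show that coordination across levels cannot reduce the last term.

### B. Belief Disagreement

Near the threshold, the normalized centralized posterior is asymptotically Gaussian [6, Cor. 4]. We therefore use $Y\triangleq LG$ as the reference, with the factor $L$ making quantization cells of order one. For $R\geq1$, let
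$$\mathcal G_R\triangleq\{g:\mathbb R\to[0,R]\ :\ g(y)-y^2\text{ is concave}\}.$$
Define the risks
$$J_R^{(r)}(\xi)\triangleq\sup_{g\in\mathcal G_R}\big\{\mathbb Eg(\sqrt r\,Y)-\mathbb Eg(\xi)\big\},\qquad J_R\triangleq J_R^{(1)}.$$

The class $\mathcal G_R$ is closed under translations and averaging. Its members are $2\sqrt R$-Lipschitz, as one sees by minimizing $0\le g(y)+g'(y)z+z^2$ over $z$. If $\xi$ is a conditional expectation of $\widetilde\xi$, Jensen's inequality for $g(y)-y^2$ gives
$$J_R(\xi)\le J_R(\widetilde\xi)+\mathbb E(\widetilde\xi-\xi)^2.\tag{9}$$
Thus compression increases the risk by at most its loss. On the other hand, a finite alphabet forces the risk to be large.

**Lemma 3 (Risk floor).** Uniformly over $R\ge L^{1/20}$ and variables $\xi$ with at most $L$ values, $J_R(\xi)\ge Q-o(1)$.

*Proof.* See Appendix D. ∎

We will see that pooling contracts the risk by a factor $1/d$, which already yields the constant $(1-1/d)Q$. To reach $Q$, we need to know that only the *excess* above the floor survives pooling.

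**Lemma 4 (Only the excess risk survives).** There is an absolute constant $C_*$ with the following property. Let $p=202$, and fix $\varepsilon\ge0$ and $R_0\ge1$. Set $R=R_0L^{1/20}$. Along a sequence $L\to\infty$, let $\xi_1,\dots,\xi_p$ be independent variables, each with at most $L$ values, such that
$$\mathbb E\xi_j^2\le2L^2,\qquad W_1(\xi_j,Y)\le L^{2/3},\qquad\limsup J_R(\xi_j)\le Q+\varepsilon .$$
Then
$$\limsup J_R^{(p)}(\xi_1+\dots+\xi_p)\le C_*\varepsilon.$$

*Proof.* See Appendix E. ∎

The reason is that a nearly optimal codebook must follow the nonconstant spacing $h_*$ to within about $\sqrt\varepsilon$. It cannot concentrate on a lattice much coarser than that, and lattices of spacing $O(\sqrt\varepsilon)$ save only $O(\varepsilon)$ in squared error.

### C. Optimal Threshold and Accuracy

Let $d_0\triangleq\max\{2p,\lceil4C_*\rceil\}$. Put $Q_d\triangleq Q$ for $d\ge d_0$, and $Q_d\triangleq(1-1/d)Q$ otherwise.

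**Theorem 2 (Converse for arbitrary strategies).** Suppose that (8) holds and $I(L,\theta)>0$ along a sequence $L\to\infty$. Then, along that sequence,
$$\Big(1-\frac1d\Big)\limsup L^2I(L,\theta)\le\kappa-Q_d.$$
In particular, $\kappa\ge Q_d$.

*Proof.* See Appendix F. ∎

**Corollary 1 (Accuracy–memory tradeoff).** For every $d\ge2$,
$$\Big(1-\frac1d\Big)Q\le\liminf L^2(d\theta_L^2-1)\le\limsup L^2(d\theta_L^2-1)\le Q.$$
For every fixed $d\ge d_0$,
$$d\theta_L^2=1+\frac{\pi\sqrt3}{2L^2}+o(L^{-2}),$$
and under (8),
$$L^2I(L,\theta)\to\frac d{d-1}\Big(\kappa-\frac{\pi\sqrt3}2\Big)_+ .$$

*Proof.* Theorem 1 gives the upper bound on $\theta_L$. For the lower bound, choose $\theta$ within $L^{-3}$ of $\theta_L$ with $I(L,\theta)>0$, and apply Theorem 2 along a subsequence attaining the lower limit. The last assertion combines the two theorems. ∎

The corollary also holds in the model of [6], since Algorithm 1 belongs to that model. For $d\ge d_0$, the critical flip probability $(1-\theta_L)/2$ lies $(1+o(1))\,\pi\sqrt3/(8\sqrt d\,L^2)$ below its unconstrained value.

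## VI. A WORKED EXAMPLE: THE BINARY TREE

When $d=2$, lattice alignment is profitable. We group the levels in pairs. At the first level, agents use uniform cells of width $6.5/L$ on $[-2.5,2.5]$. This is wasteful, with a relative loss of about $3.7/L^2$. In return, the normalized sum of two such messages usually lies on a known lattice. The parent uses that lattice on $[-1.5,1.5]$, where it then usually loses nothing, and its relative loss is below $1.4/L^2$.

**Theorem 3 (Aligned codebooks beat $Q$).** For $d=2$,
$$\limsup_{L\to\infty} L^2(2\theta_L^2-1)\le2.55<Q.$$

*Proof.* See Appendix G. ∎

This construction lets siblings use different offsets, so its rules depend on the agent.

## VII. CONCLUDING REMARKS

We showed that (i) an alphabet of size $L$ shifts the reconstruction threshold by order $L^{-2}$ on every $d$-ary tree, (ii) the constant is $\pi\sqrt3/2$ for every fixed $d\ge d_0$, with an explicit accuracy in the critical window, and (iii) the constant is strictly smaller on the binary tree.

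Two questions remain. First, our proof gives a very large $d_0$, which we have not evaluated, and we do not know the smallest degree at which alignment stops helping. Second, for $d<d_0$ we determine the constant only up to the factor $1-1/d$. On the binary tree, the lower and upper limits lie between $1.36$ and $2.55$.

## APPENDIX

### A. Proof of Lemma 1

Consider two observations that are conditionally independent given a uniform sign. Let their posterior means be $a$ and $b$, with $|b|\le\theta$. Let $\mathbb E'$ denote expectation under the product of their marginal laws, so that $a$ and $b$ are independent and centered. The true joint law has density $1+ab$, and the joint posterior mean is $T=(a+b)/(1+ab)$. Write $x=\mathbb Ea^2$ and $y=\mathbb Eb^2$.

Since $1/(1+ab)\ge1-ab$,
$$\mathbb ET^2=\mathbb E'\Big[1+ab-\frac{(1-a^2)(1-b^2)}{1+ab}\Big]\le x+y-xy+\mathbb Ea^3\,\mathbb Eb^3\le x+y-(1-\theta)xy.$$
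Expanding $1/(1+ab)$ one term further gives
$$\mathbb ET^2=x+y-2xy+\mathbb E'\frac{(a+b)^2a^2b^2}{1+ab}.\tag{10}$$
When $\delta\le1/5$ we have $\theta^2\le3/5$, and the last term is at most $C(y\,\mathbb Ea^4+x\,\mathbb Eb^4)$.

Next, $\mathbb ET^4=\mathbb E'F(a,b)$, where $F(a,b)=(a+b)^4/(1+ab)^3$ is smooth on the relevant rectangle. For a centered variable $a$, Taylor's formula gives $|\mathbb Ef(a)-f(0)|\le\frac12\|f''\|_\infty\mathbb Ea^2$. Applying this in each variable,
$$\big|\mathbb E'F(a,b)-\mathbb EF(a,0)-\mathbb EF(0,b)+F(0,0)\big|\le Cxy.$$
Hence $\mathbb ET^4\le\mathbb Ea^4+\mathbb Eb^4+Cxy$.

Now add the children one at a time, with $b=\theta X_c$. The three estimates give (2), (4) and (3), respectively. For (3), we also use $d\theta^4=(1+\delta)^2/d\le3/4$ and Jensen's inequality. The bound $\mathbb E\widetilde X_u^4\le C_0M^2$ follows from (3) and the choice of $C_0$.

For (5), let $A$ and $B$ be the even and odd parts of the polynomial $\prod_c(1+\theta X_c)$, and let $S=\theta\sum_cX_c$. The true law has density $A$ with respect to the product law, and $\widetilde X_u=B/A$. If $f$ is 1-Lipschitz with $f(0)=0$, then
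$$|Af(B/A)-f(S)|\le|B-S|+2|A-1||S|.$$
Under the product law, the $L^2$ norms of $B-S$, $A-1$ and $S$ are $O(M^{3/2})$, $O(M)$ and $O(M^{1/2})$. The Cauchy–Schwarz inequality gives (5).

### B. Proof of Lemma 2

We have $W_1(X_v,\widetilde X_v)\le\sqrt{D_v}$, and $W_1$ is subadditive over independent sums. Let $S$ be the sum of independent copies of the variables $\theta^kX_v/\sqrt M$ in generation $k$. Repeated use of (5) gives
$$W_1(\widetilde X_u/\sqrt M,S)\le CM+\sum_{j=1}^{k-1}\theta^j\sum_{v\text{ in generation }j}\big(\sqrt{D_v/M}+CM\big).$$
By (2), the average of $D_v/M$ over each of these generations is at most $2\Delta_u$. Also $(d\theta)^j\le2d^{j/2}$. The right side is therefore at most $Cd^{k/2}\sqrt{\Delta_u}$.

The variance $\sigma^2$ of $S$ satisfies $|\sigma^2-1|\le Ck\sqrt{\Delta_u}$, and the third absolute moments of its summands total at most $Cd^{-k/2}$. The mean central limit theorem [18] states that independent centered variables $Z_j$ of total variance $\sigma^2$ satisfy
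$$W_1\Big(\sum_j Z_j,\ \sigma G\Big)\le\sigma^{-2}\sum_j\mathbb E|Z_j|^3.$$
It follows that $W_1(S,G)\le C(d^{-k/2}+|\sigma^2-1|)$ when $\sigma^2\ge1/2$. The same bound is trivial when $\sigma^2<1/2$. Since $k\le Cd^{k/2}$, the lemma follows.

### C. Proof of Theorem 1

Assume $\kappa>Q$. Fix $\mu>0$ such that $\beta\triangleq\kappa-(1-1/d)\mu>Q$, and set $M=\mu/L^2$.

Choose $\gamma>0$ with $Q+2\gamma<\beta$. By (6), we can take $W$ large and approximate a slightly enlarged $h_*$ by a profile $h$ such that
$$\tfrac1{12}\mathbb E[h(G)^2;|G|\le W]+C_0/W\le Q+\gamma.$$
Since $h$ is a bounded step function, there is a $w_0>0$ such that the right side of (7) is at most $Q+2\gamma$ whenever $W_1(Z,G)\le w_0$ and $\mathbb EZ^4\le C_0$. Fix $k$ so that the term $Cd^{-k/2}$ in Lemma 2 is at most $w_0/2$.

We show by induction on the height that, for large $L$, every agent is $M$-regular with accuracy exactly $M$. This holds at the leaves, where $X_u=\pm\sqrt M$. If it holds below $u$, then (4) gives
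$$\widetilde x_u=M\big(1+(\beta+o(1))L^{-2}\big),$$
uniformly in the height.

At heights up to $k$, compression is lossless and uses at most $2^{d^k}\le L$ symbols. At greater heights, $\Delta_u=\delta+M=o(1)$, so Lemma 2 and (7) bound the mean-square quantization error by $(Q+2\gamma)M/L^2$. The conditional expectation given the index has no larger error. In both cases the accuracy after compression is at least $M$.

The accuracy is continuous in the replacement probability and vanishes when that probability is one. The normalization step can therefore make it exactly $M$. Regularity follows from Lemma 1. Hence $I(L,\theta)\ge\mu/L^2$, and we let $\mu$ increase to $\frac d{d-1}(\kappa-Q)$.

### D. Proof of Lemma 3

Set $B=\log L$ and $W=\sqrt{\log\log L}$. Let $\mathcal A$ be the union of the support of $\xi$ and the lattice $B\mathbb Z$. The function $\operatorname{dist}(y,\mathcal A)^2$ is at most $B^2/4$, and subtracting $y^2$ from it leaves an infimum of affine functions. It therefore belongs to $\mathcal G_R$ for large $L$. Since it vanishes at $\xi$,
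$$\Gamma\triangleq\mathbb E\operatorname{dist}(Y,\mathcal A)^2\le J_R(\xi).$$

A *gap* is an interval between consecutive points of $\mathcal A$. The sums below run over the gaps $V$ that meet $[-WL,WL]$. There are at most $L+2WL/B+2=(1+o(1))L$ of them.

Let $h_V$ and $\phi_V$ be the values of $h_*(y/L)$ and $\phi(y/L)$ at the left endpoint of $V$. In this window $h_*(y/L)=o(B)$. Over distances $O(B)$, both $h_*(y/L)$ and $\log\phi(y/L)$ change by $o(1)$, uniformly. Integrating over each gap and using (6), we obtain
$$\sum_V\frac{\phi_V|V|^3}{12L}\le(1+o(1))\Gamma,\qquad\sum_V\frac{\phi_Vh_V^3}{12L}\le Q+o(1),\qquad\sum_V\frac{\phi_Vh_V^2|V|}{12L}=Q+o(1).$$
The identity $v^3+2h^3-3h^2v=(v-h)^2(v+2h)$ now yields
$$0\le\sum_V\frac{\phi_V(|V|-h_V)^2(|V|+2h_V)}{12L}\le(1+o(1))\Gamma-Q+o(1).\tag{11}$$
Thus $\Gamma\ge Q-o(1)$.

### E. Proof of Lemma 4

Replacing the summands by Gaussians one at a time gives $J_R^{(p)}(\sum_j\xi_j)\le\sum_jJ_R(\xi_j)$. This proves the lemma for $\varepsilon>10^{-3}$. The case $\varepsilon=0$ follows by letting $\varepsilon\downarrow0$. We therefore fix $0<\varepsilon\le10^{-3}$ and put $K=\varepsilon^{-1/2}$. All constants below are absolute, although how large $L$ must be may depend on $\varepsilon$, $R_0$ and the sequence.

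Let $\xi$ be any one of the summands, and let $\psi(t)=\mathbb Ee^{\mathrm it\xi}$. Steps 1–3 show that, for some $C_1\ge1$ and all large $L$,
$$|\psi(t)|\le e^{-L^2t^2/2}+C_1(|t|/K)^{1/48}+C_1/R\qquad(|t|\le K).\tag{12}$$
For a given $t$, put $f(y)=1-\cos(ty-\arg\psi(t))$. Then $0\le f\le2$ and $\mathbb Ef(\xi)=1-|\psi(t)|$.

**Step 1: Low frequencies.** The function $\min\{R/2,2/t^2\}f$ belongs to $\mathcal G_R$, and $J_R(\xi)\le3$ for large $L$. Hence
$$|\psi(t)|\le e^{-L^2t^2/2}+6/R+3t^2/2.$$
If $|t|\le\varepsilon^{1/12}$, then $|t|^7\le|t|/K$, and (12) follows.

**Step 2: Local structure of the codebook.** Now let $\varepsilon^{1/12}\le|t|\le K$. Set
$$\tau=\max\{1,|t|\},\qquad\eta=(\varepsilon/\tau)^{1/3}\le\tfrac1{10},\qquad\rho=(\tau^2\varepsilon)^{1/6}\le1.$$
Then $\tau\eta=\varepsilon/\eta^2=\rho^2$. Both $\eta$ and $\rho$ are bounded away from zero on this range, so the $o(1)$ terms in Steps 2 and 3 are uniform in $t$.

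Use the notation of Appendix D, and call a gap *bad* if $\big||V|-h_V\big|>\eta$. Since $\Gamma\le Q+\varepsilon+o(1)$, inequality (11) gives
$$\sum_{V\text{ bad}}\frac{\phi_V(|V|+2h_V)}{L}\le C\rho^2.\tag{13}$$
Write $h=h_*(G)$, so that $h>4$. Let $\mathcal E$ be the event that

- $|G|\le W-1$;
- no bad gap meets $[Y-2h,Y+2h]$;
- $Y$ is more than $5\eta$ from the midpoint of its gap.

The first condition fails with probability $o(1)$. By (13), the second removes a further probability of at most $C\rho^2$. The third removes at most $C\eta$, because gaps that are not bad have length greater than 3. Thus $\mathbb P(\mathcal E^c)\le C\rho^2$.

Let $a(y)$ be the point of $\mathcal A$ nearest to $y$. On $\mathcal E$, every gap meeting $[Y-2h,Y+2h]$ has length within $2\eta$ of $h$, and $|Y-a(Y)|<h/2-4\eta$. Consequently, $Y+h$ is within $h/2-2\eta$ of the successor of $a(Y)$, and this successor is $a(Y+h)$. Moreover, every point of $\mathcal A$ other than $a(Y)$ is at least $h/2+2\eta$ from $Y$. On $\mathcal E$, we therefore have
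$$|a(Y+h)-a(Y)-h|\le2\eta,\tag{14}$$
$$(Y-a')^2\ge(Y-a(Y))^2+2\eta\quad\text{for all }a'\in\mathcal A\setminus\{a(Y)\}.\tag{15}$$

Consider the test function
$$g(y)=\min_{a'\in\mathcal A}\{(y-a')^2+\eta f(a')\}.$$
It belongs to $\mathcal G_R$, dominates $\operatorname{dist}(y,\mathcal A)^2$, and satisfies $g(\xi)\le\eta f(\xi)$. By (15), the minimum defining $g(Y)$ is attained at $a(Y)$ on $\mathcal E$. Therefore
$$\eta\,\mathbb Ef(\xi)\ge\mathbb Eg(Y)-J_R(\xi)\ge\Gamma+\eta\,\mathbb Ef(a(Y))-2\eta\,\mathbb P(\mathcal E^c)-Q-\varepsilon-o(1).$$
Put $F(y)=e^{\mathrm ita(y)}$. Using $\Gamma\ge Q-o(1)$ and $\varepsilon/\eta\le\rho^2$, we conclude that
$$|\psi(t)|\le|\mathbb EF(Y)|+C\rho^2.\tag{16}$$

**Step 3: Cancellation from the varying spacing.** Define
$$\zeta(z)=e^{\mathrm ith_*(z)},\qquad w(z)=\frac1{1+\rho-\zeta(z)},$$
so that $|w|\le1/\rho$. By (14) and the bound on $\mathbb P(\mathcal E^c)$,
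$$\mathbb E|F(Y+h)-\zeta(G)F(Y)|\le C\rho^2.$$

The map $z\mapsto z+h_*(z)/L$ tends to the identity in $C^1$ on compact intervals. Hence the law of $G'=G+h_*(G)/L$ tends to that of $G$ in total variation. Also $\mathbb E|w(G')-w(G)|\to0$. It follows that
$$\mathbb E[w(G)F(Y)]=\mathbb E[w(G')F(LG')]+o(1)=\mathbb E[w(G)\zeta(G)F(Y)]+O(\rho).$$
Since $w(1-\zeta)=1-\rho w$, we obtain $|\mathbb EF(Y)|\le C\rho+\rho\,\mathbb E|w(G)|$.

Van der Corput's lemma [19, Ch. VIII] states that a smooth real phase $H$ with $H''\ge1$ satisfies $|\int_V e^{\mathrm ivH}|\le C|v|^{-1/2}$ on every bounded interval $V$. We have $h_*''\ge1$, so integration by parts against $\phi$ gives $|\mathbb Ee^{\mathrm ivh_*(G)}|\le C|v|^{-1/2}$. Expanding the Poisson kernel,
$$\rho^2\,\mathbb E|w(G)|^2=\frac{\rho}{2+\rho}\sum_{j\in\mathbb Z}(1+\rho)^{-|j|}\,\mathbb E\zeta(G)^j\le C\big(\rho+\sqrt{\rho/|t|}\big).$$
Together with (16), this gives
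$$|\psi(t)|\le C\big(\rho/\min\{1,|t|\}\big)^{1/4}.$$
For $|t|\ge1$, the right side equals $C(|t|/K)^{1/12}$. For $\varepsilon^{1/12}\le|t|\le1$, it is at most $C\varepsilon^{1/48}\le C(|t|/K)^{1/48}$. This proves (12).

**Step 4: Large Fourier coefficients are rare.** Let $4C_1/R\le\lambda^2\le1$. Take an interval of length $K(\lambda^2/4C_1)^{48}$, and let $E$ be its subset on which $|\psi|>\lambda$. Choose $c(t)$ of modulus one with $c(t)\psi(t)=|\psi(t)|$. By the Cauchy–Schwarz inequality and (12),
$$\lambda^2|E|^2\le\mathbb E\Big|\int_Ec(t)e^{\mathrm it\xi}dt\Big|^2\le\int_E\int_E|\psi(t-t')|\,dt\,dt'\le\frac{\sqrt{2\pi}}L|E|+\frac{\lambda^2}2|E|^2.$$
Thus $|E|\le C/(L\lambda^2)$. Covering $[-K,K]$ by such intervals, we find
$$L\,\big|\{|t|\le K:|\psi(t)|>\lambda\}\big|\le C\lambda^{-98}.$$
Integration over $\lambda$ gives, for large $L$,
$$L\int_{-K}^K|\psi(t)|^{100}dt\le C+2KL(4C_1/R)^{50}\le C.$$

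Set $b=R^2/L$. For $b\le|t|\le K$, the Gaussian term in (12) is at most $1/R$. Hence
$$|\psi(t)|^{100}/t^2\le C\varepsilon+CL^2R^{-100}\le C\varepsilon$$
for large $L$. Combining the last two estimates,
$$L\int_{b\le|t|\le K}\frac{|\psi(t)|^{200}}{t^2}\,dt\le C\varepsilon.\tag{17}$$

**Step 5: Smoothing the sum.** Fix a symmetric variable $N$ whose characteristic function $\omega$ is smooth and supported in $[-1,1]$. Its density can be taken proportional to the square of the inverse Fourier transform of an even bump function. Take $N$ independent of the $\xi_j$, and put
$$S=\sum_{j=1}^p\xi_j,\qquad S'=S+\sqrt\varepsilon\,N.$$
Let $\nu$ be the density of $S'$, and fix $g\in\mathcal G_R$. Concavity of $g(y)-y^2$ gives
$$\mathbb Eg(S')\le\mathbb Eg(S)+C\varepsilon.\tag{18}$$

Fix a smooth even cutoff $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\chi_b$ have Fourier transform $\chi(t/b)$, and put $g_0=g*\chi_b$. This function is $CRb$-Lipschitz, so
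$$|\mathbb Eg_0(S')-\mathbb Eg_0(\sqrt p\,Y)|\le CRbL^{2/3}=CR^3L^{-1/3}=o(1).\tag{19}$$
The map $z\mapsto\mathbb Eg(\sqrt p\,Y+z)$ is $R/L$-Lipschitz. Since $\int\chi_b=1$ and $\int|z\chi_b(z)|\,dz\le C/b$,
$$|\mathbb Eg_0(\sqrt p\,Y)-\mathbb Eg(\sqrt p\,Y)|\le CR/(Lb)=o(1).\tag{20}$$

It remains to bound $\mathbb Eg(S')-\mathbb Eg_0(S')=\int g\,(\nu-\nu*\chi_b)$. Write $\nu-\nu*\chi_b=v''$, where
$$\widehat v(t)=-m(t)\prod_{j=1}^p\psi_j(t),\qquad m(t)=\frac{\omega(\sqrt\varepsilon\,t)\,(1-\chi(t/b))}{t^2},$$
and $\psi_j$ is the characteristic function of $\xi_j$. The function $m$ is supported on $b\le|t|\le K$. For $r=0,1,2$, we have $|m^{(r)}(t)|\le CL^r/t^2$ and $|\psi_j^{(r)}(t)|\le2L^r$.

After two differentiations of $\widehat v$, each term retains at least $p-2=200$ undifferentiated factors $\psi_j$. Fourier inversion and (17) therefore give
$$\sup_y\Big(1+\frac{y^2}{L^2}\Big)|v(y)|\le\int\big(|\widehat v|+L^{-2}|\widehat v''|\big)\le C\sum_{j=1}^p\int_{b\le|t|\le K}\frac{|\psi_j(t)|^{200}}{t^2}dt\le\frac{C\varepsilon}L.$$

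As a measure, $g''\le2\,dy$, so $|g''|\le4\,dy-g''$. Every interval of length $L$ thus has $|g''|$-mass at most $4L+4\sqrt R\le5L$. We integrate by parts twice. The boundary terms vanish because $g,g'$ are bounded and $v,v'$ tend to zero at infinity. This gives
$$\Big|\int gv''\Big|\le\frac{C\varepsilon}L\int\frac{|g''|(dy)}{1+y^2/L^2}\le C\varepsilon.$$
Together with (18)–(20), this shows that $\mathbb Eg(\sqrt p\,Y)-\mathbb Eg(S)\le C\varepsilon+o(1)$, uniformly over $g\in\mathcal G_R$.

### F. Proof of Theorem 2

**Step 1: A budget for the losses.** Put $M=I(L,\theta)>0$. The right side of (2) is increasing in each $x_c\in[0,1]$, so
$$I_{n+1}\le(1+\delta)I_n-(1-\theta)\theta^4I_n^2.$$
Letting $n\to\infty$ shows that $\delta>0$ and $M\le C\delta=O(L^{-2})$. Pass to a subsequence on which $L^2M$ converges to its upper limit $\mu$, and set $\beta=\kappa-(1-1/d)\mu$. We must show that $\beta\ge Q_d$. Constants in this proof may depend on $\kappa$.

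By (3), the supremum of $\mathbb EX_u^4$ over strategies of height $n$ has upper limit at most $4C'M^2$ as $n\to\infty$. For each $L$, we can therefore choose a sufficiently deep tree and a strategy such that

- the root has accuracy at least $M(1-L^{-3})$;
- all agents at depth at most $\log^2L$ are $M$-regular, with accuracy at most $M(1+L^{-3})$.

A bar with subscript $j$ denotes an average over depth $j$. By (2), $\bar x_j+\bar D_j\le(1+\delta)\bar x_{j+1}$. Iterating from the root and using the upper bound on each accuracy, we find that the average of $|x_u/M-1|$ at any depth $j\le\log^2L$ is at most $C(j+1)/L^2$. Equation (4) then gives, uniformly for $j+1\le\log^2L$,
$$\bar D_j\le\bar x_{j+1}-\bar x_j+ML^{-2}(\beta+o(1)).$$
Set $\ell_u=L^2D_u/M$. Summing over depths,
$$\sum_{i<j}\bar\ell_i\le j(\beta+o(1))\qquad(1\le j\le\log^2L).\tag{21}$$

Let $w_u=W_1(X_u/\sqrt M,G)$. Apply Lemma 2 with $k=\lceil\log_dL\rceil$, add the compression error $\sqrt{D_u/M}$, and average using Jensen's inequality. This gives
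$$\bar w_j\le CL^{-1/2}\log^2L\qquad(j\le\tfrac12\log^2L).\tag{22}$$

**Step 2: The risk recursion.** Let $\xi_u=LX_u/\sqrt M$ and $\widetilde\xi_u=L\widetilde X_u/\sqrt M$. In the sums below, the children's variables $\xi_c$ are independent copies. By (5),
$$W_1\Big(\widetilde\xi_u,\ d^{-1/2}\sum_c\xi_c\Big)\le CL(M+\delta)\le C/L.$$

Choose a set $P$ of $r$ children, and let $Z=\sum_{c\notin P}\xi_c$. For $g\in\mathcal G_R$, the function $y\mapsto d\,\mathbb Eg((y+Z)/\sqrt d)$ belongs to $\mathcal G_{dR}$. Taking $Y$ independent of $Z$, we obtain
$$\mathbb Eg\Big(\frac{\sum_c\xi_c}{\sqrt d}\Big)\ge\mathbb Eg\Big(\frac{\sqrt r\,Y+Z}{\sqrt d}\Big)-\frac1dJ_{dR}^{(r)}\Big(\sum_{c\in P}\xi_c\Big).$$
The map $z\mapsto\mathbb Eg((\sqrt r\,Y+z)/\sqrt d)$ is $R/L$-Lipschitz. Replacing $Z$ by a centered Gaussian of variance $(d-r)L^2$ thus costs at most $R\sum_cw_c$, and turns the first term on the right into $\mathbb Eg(Y)$. Combining this with (9) gives, for every $R\ge1$,
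$$J_R(\xi_u)\le\ell_u+\frac1dJ_{dR}^{(r)}\Big(\sum_{c\in P}\xi_c\Big)+R\sum_cw_c+\frac{CR}L.\tag{23}$$

**Step 3: All degrees.** Take $r=1$ in (23), and average over the chosen child and over depth $j$. By (22),
$$\bar J_j(R)\le\bar\ell_j+\tfrac1d\bar J_{j+1}(dR)+CRL^{-1/3},$$
where $\bar J_j(R)$ is the average of $J_R(\xi_u)$ at depth $j$. The Lipschitz property also gives $\bar J_j(R)\le5L\sqrt R$.

Fix $j$, put $R_j=d^jL^{1/20}$, and iterate $N=\lceil4\log_dL\rceil$ times:
$$\bar J_j(R_j)\le\sum_{i<N}d^{-i}\bar\ell_{j+i}+CNR_jL^{-1/3}+5L\sqrt{R_j}\,d^{-N/2}=\sum_{i<N}d^{-i}\bar\ell_{j+i}+o(1).\tag{24}$$
For $j=0$, summation by parts with (21) bounds the right side by $\beta/(1-1/d)+o(1)$. Lemma 3 bounds the left side below by $Q-o(1)$. Hence $\beta\ge(1-1/d)Q$.

For general fixed $j$, (21) and (24) also give
$$\limsup\bar J_j(R_j)\le C(j+1).\tag{25}$$

**Step 4: Degrees $d\ge d_0$.** Identify agents across different $L$ by their paths from the root. By (21), (25) and a diagonal argument, we may assume that, for every agent $u$ at a fixed depth $j$,
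$$\ell_u\to\lambda_u,\qquad J_{R_j}(\xi_u)\to Q+\varepsilon_u.$$
Lemma 3 gives $\varepsilon_u\ge0$. By (22), each such agent satisfies $W_1(\xi_u,Y)\le L^{2/3}$ for large $L$.

Let $P$ consist of the $p$ children of $u$ with the smallest $\varepsilon_c$. Since $d\ge2p$, each of these values is at most twice the average over all children. Apply Lemma 4 in (23), and use $2C_*/d\le1/2$. Averaging over depth $j$ gives
$$\bar\varepsilon_j\le\bar\lambda_j-Q+\tfrac12\bar\varepsilon_{j+1}.$$
By (25), $2^{-j}\bar\varepsilon_j\to0$. Iteration, followed by summation by parts with (21), yields
$$0\le\bar\varepsilon_0\le\sum_{j\ge0}2^{-j}(\bar\lambda_j-Q)\le2(\beta-Q).$$
Thus $\beta\ge Q$.

### G. Proof of Theorem 3

Let $\delta=2.55/L^2$ and $M=L^{-3}$. Run the lossless phase of Algorithm 1 up to a large fixed even height $k$. We then add two levels at a time. We maintain that all agents are $M$-regular, with accuracy $M$ at even heights and $M(1+O(\delta))$ at odd heights.

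**Construction.** Let $u$ be at the top of a new pair of levels, and put $Z_c=\widetilde X_c/\sqrt M$ for its children $c=1,2$. Child $c$ sends the index of $q_c(Z_c)$. The parent forms $T=(q_1(Z_1)+q_2(Z_2))/\sqrt2$ and keeps the index of $q_0(T)$.

Let $H=6.5$. The children's profile has a single step of height $H$ on $[-2.5,2.5]$, with offsets $U_1$ and $U_2$, respectively. The parent's profile has a single step of height $H/\sqrt2$ on $[-1.5,1.5]$, with offset $U_1+U_2$. Apart from this coupling, all offsets are independent.

These central steps leave unused fractions
$$f_1=1-5/H=3/13,\qquad f_0=1-3\sqrt2/H>0.347$$
of the children's and parent's alphabets. Define
$$\tau(a)=\int_{|z|>a}\frac{dz}{h_*(z)}=\mathbb P(|G|>a/\sqrt3).$$
Outside a central interval $[-a,a]$ with unused fraction $f$, the profile approximates a slight enlargement of $h_*\tau(a)/f$. By (6), the contribution of this region to $\mathbb Eh(G)^2/12$ can be made arbitrarily close to $Q\tau(a)^3/f^2$, with $W$ arbitrarily large.

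**Error.** Write $E_c=Z_c-q_c(Z_c)$ and $E_0=T-q_0(T)$, so that
$$\frac{Z_1+Z_2}{\sqrt2}-q_0(T)=\frac{E_1+E_2}{\sqrt2}+E_0.$$
The variables $Z_c$ have bounded fourth moments. So does $T$, because $|q_c(z)|\le2|z|+1$. Errors from inputs outside $[-W,W]$ therefore have root-mean-square size at most $C/(L\sqrt W)$. We account for them by the triangle inequality and set them to zero in the following calculation.

Given $(Z_1,Z_2)$, the errors $E_1,E_2$ are independent and centered. Now condition also on the children's rounded values. If $|Z_1|,|Z_2|\le2.5$ and $|T|\le1.5$, then $T$ lies on the parent's lattice and $E_0=0$. In every other case, the offset used by the parent is conditionally uniform modulo one. Indeed, either it is an independent outer offset, or it contains a $U_c$ that child $c$ did not use. Hence $E_0$ is conditionally centered, and the three errors are uncorrelated.

By Lemma 2, each $Z_c$ approaches a standard normal as $L\to\infty$ and then $k\to\infty$, uniformly in the height. Their joint density with respect to the product law is $1+\theta^2MZ_1Z_2$, so they are asymptotically independent. Consequently, up to an arbitrarily small additive error, $L^2$ times the mean-square error is at most
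$$\frac{H^2}{12}+\frac{Q\tau(2.5)^3}{f_1^2}+\frac{H^2}{24}\cdot2\,\mathbb P(|G|>2.5)+\frac{Q\tau(1.5)^3}{f_0^2}.$$
We have $\tau(2.5)<0.15$, $\tau(1.5)<0.39$ and $\mathbb P(|G|>2.5)<0.0125$. The expression is therefore less than
$$3.521+0.173+0.045+1.341=5.08.$$
For suitable fixed profiles and $k$, and all large $L$, we can thus fix the offsets so that the mean-square error is at most $5.09/L^2$.

**Induction.** Let $X^*$ be the posterior mean of $s_u$ given the four grandchildren's messages. Two applications of (4) give
$$\mathbb E(X^*)^2=M\big(1+(5.1+o(1))L^{-2}\big).$$
With $a=\theta\widetilde X_1$ and $b=\theta\widetilde X_2$, the quantity $\mathbb E(X^*-a-b)^2$ equals the last term of (10), which is $O(M^3)$. Since $\theta=2^{-1/2}+O(L^{-2})$, the root-mean-square distance between $X^*/\sqrt M$ and $(Z_1+Z_2)/\sqrt2$ is $o(1/L)$.

The parent's belief is the conditional expectation of $X^*$ given its index. Its accuracy is therefore at least
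$$\mathbb E(X^*)^2-\mathbb E\big(X^*-\sqrt M\,q_0(T)\big)^2\ge M\big(1+(0.01-o(1))L^{-2}\big)\ge M.$$
Normalize it to $M$. By (2), the children satisfy $x_c\le(1+\delta)M$ and $\theta^2(x_1+x_2)\ge M$, so $x_c=M(1+O(\delta))$. Lemma 1 preserves regularity. This completes the induction, and $I(L,\theta)\ge M>0$ for all large $L$.
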